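\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\dist}{\operatorname{dist}}

\title{Minimax Sample Complexity of Equilibrium Confidence Sets\\
for Turn-based Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a turn-based stochastic game (TBSG) with $S$ states, $A$ actions and effective horizon $H$, the plug-in solver finds an $\epsilon$-approximate Nash equilibrium from $\widetilde O(SAH^3/\epsilon^2)$ samples. Given a suboptimality gap of order $\epsilon$, it finds the exact one. We ask whether the same samples can locate the exact equilibrium without a gap, by returning a set that contains it and consists only of $\epsilon$-approximate equilibria. We prove that the minimax sample complexity of this task, with adaptive sampling allowed, is
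\[
\widetilde\Theta\Big(SA\Big[\frac{H^3}{\epsilon^2}+\min\Big\{\frac{\sqrt S\,H^{5/2}}{\epsilon},\frac{H^5}{\epsilon^2}\Big\}\Big]\Big).
\]
The known rate therefore extends only up to $S\approx H/\epsilon^2$, and large games need the fifth power of the horizon. For Markov decision processes we show that the threshold is $S\approx H^2/\epsilon^2$, so an opponent makes the task strictly harder. The lower bound uses a game in which the opponent can replay a poorly sampled transition, together with concentration of measure for the learner's posterior.
\end{abstract}

\section{Introduction}

Reinforcement learning studies how to act well in an environment that is known only through samples. Multi-agent reinforcement learning adds other agents with their own goals, and a basic theoretical question is whether their presence makes learning more expensive.

The two-player turn-based stochastic game (TBSG) is the simplest model in which to ask this question \citep{shapley1953,hansen2013}. It extends the Markov decision process (MDP) by handing some states to a player who minimizes the reward. We write $S$ and $A$ for the numbers of states and actions, $\gamma$ for the discount factor, and $H=(1-\gamma)^{-1}$.

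With a generative model, finding one approximate equilibrium costs about as much as solving an MDP \citep{sidford2020}. \citet{cui2020} showed that it is enough to plan in the empirical game with slightly perturbed rewards, and they gave two guarantees. With $\widetilde O(SAH^3/\epsilon^2)$ samples, the output is an $\epsilon$-approximate equilibrium. If the game has a suboptimality gap $\Delta$, then with $\widetilde O(SAH^3/\Delta^2)$ samples the output is the exact equilibrium.

In this work, we determine how far these guarantees can be combined. Without a gap the exact equilibrium cannot be identified, but one can still ask for a \emph{confidence set}: a set of strategies that contains the exact equilibrium and contains only $\epsilon$-approximate equilibria. Any member of the set gives the first guarantee. If the gap exceeds $\epsilon$, the set is a single point and gives the second. The set also lets us judge any later proposal, even one trained on the same samples, as either $\epsilon$-approximate or not an equilibrium. In multi-armed bandits, a confidence set costs at most a logarithmic factor more than one good arm in the worst case.

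For TBSG the answer has three regimes. Up to logarithmic factors, and for $\epsilon\le1/4$, the minimax number of samples is as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $S\le H/\epsilon^2$ & $H/\epsilon^2\le S\le H^5/\epsilon^2$ & $S\ge H^5/\epsilon^2$\\
\midrule
One approximate equilibrium (known) & $SAH^3/\epsilon^2$ & $SAH^3/\epsilon^2$ & $SAH^3/\epsilon^2$\\
Confidence set (Theorem \ref{th3}) & $SAH^3/\epsilon^2$ & $S^{3/2}AH^{5/2}/\epsilon$ & $SAH^5/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{center}

We begin with the upper bound, which uses uniform sampling and adapts existing variance arguments. Our main contribution is the matching lower bound. It holds for every adaptive algorithm and for output sets of any shape. In particular, it applies to every elimination method that keeps the equilibrium and stops once all surviving strategies are $\epsilon$-approximate. On large games, such methods lose a factor $H^2$ against the plug-in solver. We also find the complexity when the set must contain all $\eta$-approximate equilibria.

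The task separates games from MDPs. For MDPs the usual rate survives up to $S\approx H^2/\epsilon^2$, and at that size games need $\sqrt H$ times more samples. When $\eta=\epsilon/2$, the separation is a full factor $H$. We further show that the MDP threshold is sharp, and that MDPs with polynomially many states also need $H^5$.

The closest earlier results are upper bounds. The plug-in analysis of \citet{azar2013} required $\epsilon\lesssim\sqrt{H/S}$, and the local uniform evaluation bound of \citet{yin2021} has a second-order term proportional to $\sqrt S H^{5/2}$. Estimating $Q^*$ to accuracy $\epsilon/H$ and acting greedily \citep{singh1994} costs $SAH^5/\epsilon^2$. For finding one policy, later work removed such losses \citep{agarwal2020,li2020,zurek2026}. We show that for confidence sets in games, the restriction on $\epsilon$, the second-order term and the fifth power are all necessary. We know of no earlier lower bound for this task beyond the one for a single policy.

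\section{Preliminary}

\paragraph{Turn-based Stochastic Game}
A TBSG has states $\cS=\cS_{\max}\cup\cS_{\min}$, a set of $A\ge2$ actions, known rewards $r(s,a)\in[0,1]$, an unknown transition kernel $P$ and a discount factor $\gamma\ge1/2$. Player 1 acts in $\cS_{\max}$ and maximizes the discounted reward, and player 2 acts in $\cS_{\min}$ and minimizes it. A transition may lead to any state. An MDP is a TBSG with $\cS_{\min}=\emptyset$.

Strategies are pure and stationary. For a pair $\pi=(\mu,\nu)$ with value $V^{\mu,\nu}$, let $V^{\mu,*}=\min_{\nu'}V^{\mu,\nu'}$ and $V^{*,\nu}=\max_{\mu'}V^{\mu',\nu}$. These are attained at all states at once by a counterstrategy. The game value $V^*$ is the unique solution of the Bellman equation, and $Q^*=r+\gamma PV^*$. The \emph{error} of $\pi$ is
\[
\mathrm{err}_P(\pi)=\max\{\|V^*-V^{\mu,*}\|,\ \|V^{*,\nu}-V^*\|\},
\]
where $\|\cdot\|$ is the infinity norm. We write $\cE_\epsilon(P)=\{\pi:\mathrm{err}_P(\pi)\le\epsilon\}$, so $\cE_0(P)$ is the set of Nash equilibria. \citet{cui2020} measure the error on $Q$-values. We use $V$-values so that actions are also constrained at states that no transition enters.

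\paragraph{Generative Model Oracle}
A query $(s,a)$ returns an independent sample from the row $P(s,a)$. An algorithm may be randomized and may choose each query after seeing the earlier answers. Its \emph{transcript} $\cT$ consists of its random seed, its queries and their answers.

\paragraph{Confidence Set}
\begin{definition}
Let $0\le\eta\le\epsilon/2$. A set $\hE$ of strategy pairs is an \emph{$(\eta,\epsilon)$-confidence set} if
\[
\cE_\eta(P)\subseteq\hE\subseteq\cE_\epsilon(P).
\]
Let $N^*(\eta,\epsilon)$ be the least $N$ such that some algorithm with at most $N$ queries outputs such a set with probability at least $3/4$ on every TBSG with parameters $S,A,\gamma$. Define $N^*_{\mathrm{MDP}}(\eta,\epsilon)$ in the same way for MDPs.
\end{definition}
The task described in the introduction is the case $\eta=0$.

\paragraph{Notations}
The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, and $\lesssim,\gtrsim$ hide absolute constants. Squares, absolute values and inequalities of vectors are entrywise. For a distribution $p$, $\sigma_p(f)$ is the standard deviation of $f$ under $p$. For a kernel $M$, $\sigma_M(f)$ is the vector of these over the rows of $M$. Hamming distance is written $\dist$. Finally,
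\[
d=\lceil\log_AS\rceil,\qquad \ell=d+4.
\]

\section{Technical Lemmas from MDP}

We need two tools, and all proofs are in the appendix. The first tool is a form of the total variance bound of \citet{azar2013}. It assumes only a one-sided Bellman inequality, so it applies whatever the opponent does. \citet{sidford2020} use one-sided inequalities for a similar purpose.

\begin{lemma}\label{l1}
Let $M$ be a stochastic matrix on $\cS$ and $R=(I-\gamma M)^{-1}$. Suppose that $\|f\|\le B$ and $f\le\gamma Mf+t\,\sigma_M(f)+g$ for a number $t\ge0$ and a vector $g\ge0$. Then
\[
\|R\,\sigma_M(f)\|\le16\,tHB+4\sqrt{HB(B+\|Rg\|)}.
\]
\end{lemma}

The second is a standard Hellinger bound. It holds for all $f$ at once, so $f$ may depend on the samples.

\begin{lemma}\label{l2}
If distributions $p,q$ satisfy $\|\sqrt p-\sqrt q\|_2\le\theta$, then $|(p-q)f|\le2\theta\,\sigma_p(f)+2\theta^2\|f\|$ for every $f$.
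\end{lemma}

\section{Warm up: Upper Bound}

Draw $n$ samples from each state-action pair and let $\hP$ be the empirical kernel. For a failure probability $\delta\in(0,1)$, put
\[
L=\log\frac{6S^2A}{\delta},\qquad \lambda=\frac Ln,\qquad \omega=\sqrt{H^3\lambda},\qquad \theta=\min\{4\sqrt{S\lambda},\sqrt2\}.
\]
As in optimistic algorithms \citep{jaksch2010}, we keep every kernel that fits the data. Here each kernel is also tested on its own game value $V^*_{P'}$.

\begin{definition}[Plausible kernel]
A kernel $P'$ is \emph{plausible} if
\[
|(P'-\hP)f|\le\sqrt{2\lambda}\,\sigma_{P'}(f)+\lambda
\]
for $f=V^*_{P'}/H$, for $f=(V^*_{P'}/H)^2$, and for the indicator $f$ of each state.
\end{definition}

\begin{algorithm}[h]
\KwIn{A generative model, a sample size $n$, a tolerance $\eta$ and a failure probability $\delta$.}
Query every state-action pair $n$ times and form $\hP$\;
\KwOut{$\hE=\bigcup\{\cE_\eta(P'):P'\text{ is plausible}\}$.}
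\caption{Confidence Set via Plausible Kernels}\label{alg1}
\end{algorithm}

The true kernel is plausible with high probability, and then $\hE$ contains $\cE_\eta(P)$. The other inclusion follows from a deterministic comparison of plausible kernels.

\begin{lemma}\label{l3}
Let $\lambda\le H^{-3}$ and let $P,P'$ be plausible. Then $\|V^*_P-V^*_{P'}\|\lesssim\omega$, and every row satisfies $\|\sqrt{P(s,a)}-\sqrt{P'(s,a)}\|_2\le\theta$.
\end{lemma}

\begin{lemma}\label{l4}
Let $\lambda\le H^{-3}$ and $\eta\le1$, and let $P,P'$ be plausible. Every $\pi\in\cE_\eta(P')$ satisfies
\[
\mathrm{err}_P(\pi)\le\eta+C\omega+CH\theta(\eta+\omega).
\]
In an MDP, the factor $H\theta$ can be replaced by $\sqrt H\theta+H\theta^2$.
\end{lemma}

The two bounds differ because losses in an MDP can only accumulate, so a nearly optimal policy loses little in total. In a game, player 2 can give up value in order to lead player 1 into another mistake. The two effects may cancel under $P'$ for $H$ steps and fail to cancel under $P$.

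\begin{theorem}\label{th1}
Let $\epsilon\in(0,1]$ and $0\le\eta\le\epsilon/2$. Algorithm \ref{alg1} outputs an $(\eta,\epsilon)$-confidence set with probability at least $1-\delta$ in each of the following cases.
\begin{enumerate}
\item[(i)] $n\ge CL\big(H^3/\epsilon^2+\sqrt SH^{5/2}/\epsilon+SH^2\eta^2/\epsilon^2\big)$.
\item[(ii)] $\eta\le c\epsilon/H$ and $n\ge CLH^5/\epsilon^2$.
\item[(iii)] The game is an MDP and $n\ge CL\big(H^3/\epsilon^2+S^{2/3}H^{5/3}/\epsilon^{2/3}+SH\eta/\epsilon\big)$.
\end{enumerate}
\end{theorem}

\section{Lower Bound}

Algorithm \ref{alg1} samples uniformly and keeps a strategy as soon as one plausible kernel supports it. We now show that neither adaptive sampling nor a more selective set can do substantially better. Throughout this section we assume
\begin{equation}\label{eq:range}
0<\epsilon\le1/4,\qquad H\ge2\ell,\qquad S\ge C\log A.
\end{equation}
We use rewards in $[-1/2,1/2]$. Adding $1/2$ to all of them changes no error.

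\subsection{Replay Technique}

The construction has two building blocks. Let $\top$ and $\bot$ be absorbing states with rewards $1/2$ and $-1/2$. An \emph{exit} with bias $\beta\in[-1/2,1/2]$ is an action of reward zero that stays in place with probability $\gamma$, moves to $\top$ with probability $(1+\beta)/(2H)$, and moves to $\bot$ with probability $(1-\beta)/(2H)$. At a state of value $v$, its $Q$-value is $\gamma^2v+\gamma\beta/2$. Repeating it is therefore worth
\begin{equation}\label{eq:exit}
\frac{\gamma\beta}{2(1-\gamma^2)}.
\end{equation}
This is a variant of the hard instance of \citet{azar2013}.

A \emph{tree} with $q\le S$ bottom states has layers $0,\dots,d$, where layer $h$ has $\lceil q/A^h\rceil$ states. Layer $d$ is a single state, the \emph{top}. Each action in a layer $h\ge1$ has reward zero and leads deterministically to layer $h-1$, in such a way that every state of that layer is reached. A tree has at most $2q+d+1$ states.

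\begin{definition}[Replay TBSG]
Let $m=\lfloor S/10\rfloor$, $\Delta\in(0,1/3]$ and $\alpha\in(0,1/2]$. The hidden parameters include sign vectors $x,z^1,\dots,z^{mA}\in\{\pm1\}^m$. For each $(i,b)\in[m]\times\{\pm1\}$ there is a \emph{leaf} $(i,b)$ and a \emph{gate} $y_{i,b}$. Player 1 owns the leaves and player 2 owns all other states. Rewards not specified are zero.
\begin{enumerate}
\item At the state $\rho$, player 2 either quits to an absorbing state of reward zero, or moves to the top of a tree with $m$ bottom states.
\item The $mA$ actions at the bottom states are \emph{lotteries}. Lottery $j$ leads to leaf $(i,b)$ with probability $(1+\alpha bz^j_i)/(2m)$.
\item At leaf $(i,b)$, the action \emph{high} earns $\Delta(\alpha/4+1)$ and leads to $y_{i,b}$. The action \emph{low} earns $\Delta(\alpha/4-1)$ and leads to a state $y_0$.
\item All actions at $y_0$, and one action at each gate, lead to $\rho$. The other $A-1$ actions at a gate are exits.
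\end{enumerate}
In the \emph{unmarked} game all exits have bias zero. In the \emph{marked} game, for each $i$, one exit of $y_{i,x_i}$ instead has bias $-\beta$, where $\beta=6\Delta(1-\gamma^2)/\gamma^2$.
\end{definition}

Since $H\ge10$, we have $\beta\le15\Delta/H\le1/2$. There are at most $6m+d+6\le S$ states. We add absorbing states and duplicate actions to reach exactly $S$ and $A$.

A strategy of player 1 has \emph{pattern} $u\in\{\pm1\}^m$ if it plays low exactly at the leaves $(i,u_i)$, $i\in[m]$. The instance is \emph{typical} if $\langle x,z^j\rangle\le m/4$ for all $j$.

\begin{lemma}[Properties of the replay TBSG]\label{l5}
In a typical instance the following hold.
\begin{enumerate}
\item[(a)] In the marked game, every pair with error less than $\Delta$ has pattern $x$.
\item[(b)] In the unmarked game, some pair with pattern $x$ has error at most $2\Delta$.
\item[(c)] In both games, if $\dist(u,z^j)\le m/4$ for some $j$, then every pair with pattern $u$ has error at least $\Delta\alpha H/(8\ell)$.
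\end{enumerate}
\end{lemma}

Thus the equilibrium is decided by value differences of size $\Delta$. A pattern close to $z^j$ loses about $\Delta\alpha$ each time lottery $j$ is drawn, and player 2 can replay that lottery about $H/\ell$ times. A confidence set must include the pattern $x$ and stay far from every $z^j$.

\subsection{Minimax Sample Complexity}

Draw $x$, all the $z^j$ and the positions of the marked exits independently and uniformly. Write $\bar x=\E[x\mid\cT]$ and $\bar z^j=\E[z^j\mid\cT]$. The next two lemmas bound what $N$ adaptive queries reveal. We state the first more generally, for later use.

\begin{lemma}\label{l6}
Suppose each $(i,b)\in[m]\times\{\pm1\}$ has its own set of $D$ exits, and $x$ is uniform. Independently for each $i$, one uniformly chosen exit of $(i,x_i)$ is given a fixed bias of magnitude $\beta$, and the others have bias zero. Suppose all other rows are independent of these choices. Then
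\[
\E\|\bar x\|_1\le4m\Big(\frac{\beta^2N}{HmD}\Big)^{1/3}.
\]
\end{lemma}

\begin{lemma}\label{l7}
In the replay TBSG, the coordinates of $x,z^1,\dots,z^{mA}$ are independent given $\cT$. Moreover, some fixed $j$ satisfies $\E\|\bar z^j\|_1\le m\sqrt{3\alpha^2N/(m^2A)}$.
\end{lemma}

The patterns close to $z^j$ form an exponentially small part of the cube, so it may seem easy to avoid them. Concentration of measure rules this out, because a set that is likely to contain $x$ comes close to almost every candidate for $z^j$. The following is a version of the blowing-up lemma \citep{marton1986}.

\begin{lemma}\label{l8}
Let $x,z$ be random vectors in $\{\pm1\}^m$, each with independent coordinates, such that $\|\E x-\E z\|_1\le m/4$. Then every fixed $X\subseteq\{\pm1\}^m$ satisfies
\[
\min\big\{\PP(x\in X),\ \PP(\dist(z,X)>m/4)\big\}\le e^{-m/128}.
\]
\end{lemma}

So the learner must learn a constant fraction of $x$, at a cost of order $SAH^3/\Delta^2$, or a constant fraction of every $z^j$, at a cost of order $S^2A/\alpha^2$. We balance these costs subject to $\Delta\alpha\approx\ell\epsilon/H$.

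\begin{theorem}\label{th2}
Assume \eqref{eq:range}. For all $0\le\eta\le\epsilon/2$,
\[
N^*(\eta,\epsilon)\gtrsim SA\Big[\frac{H^3}{\epsilon^2}+\min\Big\{\frac{\sqrt SH^{5/2}}{\ell\epsilon},\frac{H^5}{\ell^2\epsilon^2}\Big\}\Big].
\]
This holds even if the output only has to lie in $\cE_\epsilon(P)$ and contain at least one Nash equilibrium. If $\eta\ge36\ell\epsilon/H$, then also $N^*(\eta,\epsilon)\gtrsim S^2AH^2\eta^2/(\ell\epsilon)^2$.
\end{theorem}

Together with Theorem \ref{th1}, this settles every $\eta$ outside a logarithmic window around $\epsilon/H$.

\begin{theorem}\label{th3}
Assume \eqref{eq:range}. Up to a factor $O(\ell^2\log(SA))$, the quantity $N^*(\eta,\epsilon)/(SA)$ equals
\[
\begin{cases}
\dfrac{H^3}{\epsilon^2}+\min\Big\{\dfrac{\sqrt SH^{5/2}}{\epsilon},\dfrac{H^5}{\epsilon^2}\Big\}&\text{if }0\le\eta\le c\epsilon/H,\\[3mm]
\dfrac{H^3}{\epsilon^2}+\dfrac{\sqrt SH^{5/2}}{\epsilon}+\dfrac{SH^2\eta^2}{\epsilon^2}&\text{if }36\ell\epsilon/H\le\eta\le\epsilon/2.
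\end{cases}
\]
\end{theorem}

\subsection{Comparison with MDP}

We compare Theorem \ref{th3} with Theorem \ref{th1}(iii), ignoring logarithms. For $\eta=0$ and $S=H^2/\epsilon^2$, games need $SAH^{7/2}/\epsilon^2$ samples, while $SAH^3/\epsilon^2$ suffice for MDPs. For $\eta=\epsilon/2$ and $S\ge H^2/\epsilon^2$, games need $S^2AH^2$ samples, while $S^2AH$ suffice for MDPs.

Beyond $S\approx H^2/\epsilon^2$ the usual rate fails for MDPs as well. There is no opponent to force a replay, so a bad policy must itself keep choosing to retry. To arrange this, we let each decision depend on an average of several coordinates of $x$. Knowing a small fraction of $x$ then determines almost none of the decisions.

\begin{theorem}\label{th4}
Let $\epsilon\le1/4$, $C\le K\le H/\ell$ and $S\ge K^CH^2\epsilon^{-2}\log^2(SA)$. Then
\[
N^*_{\mathrm{MDP}}(0,\epsilon)\gtrsim K^2\,\frac{SAH^3}{\epsilon^2}.
\]
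\end{theorem}

For $K=H/\ell$ this is $SAH^5/(\ell\epsilon)^2$, which matches Theorem \ref{th1}(ii) up to logarithms.

\section{Related Literature}

\paragraph{TBSG}
\citet{sidford2020} obtained the rate $\widetilde O(SAH^3/\epsilon^2)$ for one equilibrium when $\epsilon\le1$, and \citet{cui2020} reached all $\epsilon\le H$ with the plug-in solver. \citet{zhang2020} treat simultaneous moves. These works return a single strategy pair, and their rates for TBSG agree with those for MDP.

\paragraph{Generative Model}
Lower bounds of order $SAH^3/\epsilon^2$ go back to \citet{azar2013}. \citet{feng2019} treat policy learning with adaptive sampling. \citet{zurek2026} determine the nonadaptive rate for MDPs up to constants, and their guarantee covers all policies within $H/n$ of the empirical optimum. Theorem \ref{th4} shows that at their sample size this set cannot in general be enlarged to include the true optimum while keeping the guarantee. Lower bounds quadratic in $S$ are known for reward-free learning \citep{jin2020} and for evaluating all policies \citep{yin2021}. They do not apply to our task with $\eta=0$, whose complexity is linear in $S$ for large $S$. Our tree of lotteries follows \citet{jin2020}, and the paired perturbation of a uniform distribution follows \citet{paninski2008}.

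\paragraph{Confidence Set}
Selecting a subset that contains the best alternative is a classical statistical problem \citep{gupta1965}. Elimination algorithms for bandits and MDPs maintain such a subset \citep{evendar2006}, and \citet{mason2020} study finding all good arms. For normal-form games, \citet{areyan2020} use uniform payoff estimates to place the empirical equilibrium set between the exact and the approximate one. Our definition asks for the same containment in a stochastic game.

\section{Conclusion}

We determined, up to logarithmic factors, the minimax sample complexity of confidence sets for the equilibrium of a TBSG when $\epsilon\le1/4$. The rate of \citet{cui2020} extends to this task only up to $S\approx H/\epsilon^2$, compared with $S\approx H^2/\epsilon^2$ for MDPs. In both models the cost eventually grows by a factor $H^2$. We leave open the case of larger $\epsilon$ and the exact MDP rate between its threshold and the $H^5$ regime. We have not studied the computational cost of Algorithm \ref{alg1}.

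\appendix

\section{Technical Lemmas from MDP}

\begin{proof}[Proof of Lemma \ref{l1}]
Write $\sigma=\sigma_M(f)$, $h=f+B$ and $q=t\sigma+g+B/H$. Then $0\le h\le2B$, $q\ge0$ and $h\le\gamma Mh+q$. Hence
\[
h^2-(\gamma Mh)^2=(h-\gamma Mh)(h+\gamma Mh)\le4Bq,
\]
and so
\[
\gamma^2\sigma^2=\gamma^2Mh^2-(\gamma Mh)^2\le\gamma Mh^2-h^2+4Bq.
\]
Apply the nonnegative matrix $R$. Since $R(\gamma Mh^2-h^2)=-h^2\le0$ and $\gamma\ge1/2$, we get $R\sigma^2\le16B\,Rq$. The rows of $R$ sum to $H$, so by Cauchy--Schwarz the number $Y=\|R\sigma\|$ satisfies
\[
Y^2\le H\|R\sigma^2\|\le16HB\,(tY+\|Rg\|+B).
\]
Solving this quadratic inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
We have $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$. Take the inner product with $f-pf$. Bound the first term by Cauchy--Schwarz, and the second using $\|f-pf\|\le2\|f\|$.
\end{proof}

\section{Upper Bound}

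An inequality holds \emph{along} $\pi$ if it holds when rewards and kernels are restricted to the rows $(s,\pi(s))$. Note that $\hP$ is plausible, and that $\sigma_p$ is a seminorm with $\sigma_p(f)\le\|f\|$.

\begin{proof}[Proof of Lemma \ref{l3}]
Let $p$ be an entry of a plausible kernel and $\widehat p$ the same entry of $\hP$. Then $|p-\widehat p|\le\sqrt{2\lambda p}+\lambda$. Suppose $h=|\sqrt p-\sqrt{\widehat p}|$ is positive. Dividing by $\sqrt p+\sqrt{\widehat p}\ge h$ gives $h\le\sqrt{2\lambda}+\lambda/h$, so $h\le2\sqrt\lambda$. The triangle inequality gives the row bound $4\sqrt{S\lambda}$. The bound $\sqrt2$ holds for any two distributions.

Now let $V'=V^*_{P'}$. Every test function $f$ takes values in $[0,1]$, so $|(P'-\hP)f|\le2\sqrt\lambda$. The variances of $V'$ under corresponding rows of $P'$ and $\hP$ thus differ by at most $6H^2\sqrt\lambda\le6H$. Together with plausibility, this gives
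\begin{equation}\label{eq:var}
|\sigma_{P'}(V')-\sigma_{\hP}(V')|\le3\sqrt H,\qquad
|(P'-\hP)V'|\lesssim\sqrt\lambda\,\big(\sigma_{\hP}(V')+\sqrt H\big)\lesssim1.
\end{equation}
Let $(\mu',\nu')$ and $(\widehat\mu,\widehat\nu)$ be equilibria of $P'$ and $\hP$, and let $\widehat V=V^*_{\hP}$. Along $(\mu',\widehat\nu)$,
\[
V'\le r+\gamma P'V',\qquad \widehat V\ge r+\gamma\hP\widehat V.
\]
Let $M$ be $\hP$ along this pair and $R=(I-\gamma M)^{-1}$. By \eqref{eq:var}, $V'\le\gamma MV'+O(1)$. Lemma \ref{l1} with $t=0$ and $B=H$ then gives $\|R\sigma_M(V')\|\lesssim H^{3/2}$. Therefore
\[
V'-\widehat V\le R\,|(P'-\hP)V'|\lesssim\sqrt\lambda\,H^{3/2}=\omega.
\]
Along $(\widehat\mu,\nu')$ both Bellman inequalities are reversed, and applying Lemma \ref{l1} to $-V'$ gives $\widehat V-V'\lesssim\omega$. The same bounds hold for $P$, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l4}]
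Let $\mu$ be the strategy of player 1 in $\pi$. Put $V=V^*_P$, $V'=V^*_{P'}$, $U=V^{\mu,*}_{P'}$ and $w=\eta+\omega\le2$. Then $\|U-V'\|\le\eta$ and $\|V'-V\|\lesssim\omega$. We work along $\mu$ and its counterstrategy under $P$. Let $M$ be $P$ along this pair, $R=(I-\gamma M)^{-1}$ and $\sigma=\sigma_M$. Since $U\le r+\gamma P'U$ and $V^{\mu,*}_P=Rr$,
\begin{equation}\label{eq:loss}
V-V^{\mu,*}_P\le\eta+O(\omega)+R\,|(P'-P)U|.
\end{equation}
We split the last term as
\begin{equation}\label{eq:split}
|(P'-P)U|\le|(P'-P)(U-V')|+|(\hP-P)(V'-V)|+g,
\end{equation}
where $g=|(P'-\hP)V'|+|(\hP-P)V|$. By Lemmas \ref{l2} and \ref{l3}, the first two terms are $O(\theta w)$. The vectors $U,V,V'$ are within $O(1)$ of each other, so \eqref{eq:var}, applied to both $P'$ and $P$, gives
\[
g\lesssim\sqrt\lambda\,\big(\sigma_{\hP}(V)+\sqrt H\big)\lesssim\sqrt\lambda\,\big(\sigma(U)+\sqrt H\big)\lesssim1.
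\]
Thus $U\le\gamma MU+O(1)$. Lemma \ref{l1} yields $\|R\sigma(U)\|\lesssim H^{3/2}$, and hence $\|Rg\|\lesssim\omega$. Substituting into \eqref{eq:loss} proves the bound for player 1. For player 2, reverse the Bellman inequalities and apply Lemma \ref{l1} to the negated value.

Now consider an MDP. Put $f_1=U-V'$ and $f_2=U-V$, both of norm $O(w)$, and let $Z=w(\sqrt H\theta+H\theta^2)$. Along $\mu$ we have $U=r+\gamma P'U$, $V'\ge r+\gamma P'V'$ and $V\ge r+\gamma PV$. Subtracting, and using Lemma \ref{l2} for $f_1$, we obtain
\[
f_1\le\gamma Mf_1+2\theta\sigma(f_1)+O(\theta^2w),\qquad
f_2\le\gamma Mf_2+|(P'-P)U|.
\]
By the first inequality and Lemma \ref{l1}, $\|R\sigma(f_1)\|\lesssim w(H\theta+\sqrt H)$, so $\theta\|R\sigma(f_1)\|\lesssim Z$. Since $V'-V=f_2-f_1$, Lemma \ref{l2} and \eqref{eq:split} give
\[
|(P'-P)U|\le2\theta\sigma(f_2)+g',\qquad g'=g+4\theta\sigma(f_1)+C\theta^2w.
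\]
Here $\|Rg'\|\lesssim\omega+Z\lesssim w(1+\sqrt H\theta)^2$. Lemma \ref{l1} now applies to $f_2$ and gives $\|R\sigma(f_2)\|\lesssim w(H\theta+\sqrt H)$. Hence $R|(P'-P)U|\lesssim\omega+Z$, and \eqref{eq:loss} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
The test functions of the true kernel do not depend on the samples. By Bernstein's inequality, each of its $SA(S+2)$ tests fails with probability at most $2e^{-L}$. So $P$ is plausible with probability at least $1-\delta$, and then $\cE_\eta(P)\subseteq\hE$.

In all three cases $\lambda\le H^{-3}$, and $\omega/\epsilon$ can be made as small as we wish by increasing $C$. By Lemma \ref{l4}, it remains to make the last term of its bound a small multiple of $\epsilon$. In case (i), use
\[
H\theta(\eta+\omega)\le4H\eta\sqrt{S\lambda}+4\sqrt SH^{5/2}\lambda.
\]
In case (ii), use $\theta\le\sqrt2$. In case (iii), the quantities $H\theta^2\eta\le16SH\eta\lambda$ and $H\theta^2\omega\le16SH^{5/2}\lambda^{3/2}$ are small multiples of $\epsilon$. So is $\sqrt H\theta w=\sqrt{w\cdot H\theta^2w}$, because $w=\eta+\omega\le\epsilon$.
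\end{proof}

\section{Lower Bound}

\begin{proof}[Proof of Lemma \ref{l5}]
Under pattern $u$, the reward at leaf $(i,b)$ is $\Delta(\alpha/4-bu_i)$. Its mean under lottery $j$ is
\begin{equation}\label{eq:mean}
\Delta\alpha\Big(\frac14-\frac{\langle u,z^j\rangle}{m}\Big).
\end{equation}
For $u=x$, typicality makes this nonnegative for every $j$.

(a) Assign value $0$ to $\rho$, to $y_0$ and to each gate $y_{i,-x_i}$. Assign $-3\Delta/\gamma$ to each gate $y_{i,x_i}$ and $\Delta(\alpha/4-bx_i)$ to leaf $(i,b)$. Assign values in the tree by backward minimization. We check the Bellman equation.

The tree values are nonnegative by \eqref{eq:mean}, so quitting is optimal at $\rho$. At $y_{i,-x_i}$ every action has $Q$-value zero. At $y_{i,x_i}$ the marked exit has $Q$-value $-3\Delta/\gamma$ by \eqref{eq:exit}, and the other actions have the larger $Q$-values $0$ or $-3\gamma\Delta$. At leaf $(i,-x_i)$, high beats low by $2\Delta$. At leaf $(i,x_i)$, high has $Q$-value $\Delta(\alpha/4-2)$, so low beats it by $\Delta$. The assignment is therefore $V^*$. Since $V^{\mu,*}(s)\le Q^*(s,\mu(s))$ at every leaf, any departure from pattern $x$ causes error at least $\Delta$.

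(b) In the unmarked game, $V^*$ is zero at $\rho$, at $y_0$ and at the gates. It equals $\Delta(\alpha/4+1)$ at the leaves and lies in $[0,2\Delta]$ in the tree. Let $\mu$ have pattern $x$. The Bellman equation of player 2 and \eqref{eq:mean} show that $V^{\mu,*}$ is also zero at $\rho$, at $y_0$ and at the gates. It equals $\Delta(\alpha/4-bx_i)$ at the leaves and is nonnegative in the tree. Hence $\|V^*-V^{\mu,*}\|\le2\Delta$. Pair $\mu$ with an equilibrium strategy of player 2.

(c) Here $\langle u,z^j\rangle\ge m/2$, so \eqref{eq:mean} is at most $-\Delta\alpha/4$. Let player 2 never quit, never use an exit, and always go to lottery $j$. From $\rho$, play reaches a leaf after $d+2$ steps and is back at $\rho$ after $\ell$ steps. Since $\gamma^\ell\ge1-\ell/H\ge1/2$,
\[
V^{\mu,*}(\rho)\le-\frac{\Delta\alpha}{4}\cdot\frac{\gamma^{d+2}}{1-\gamma^\ell}\le-\frac{\Delta\alpha H}{8\ell}.
\]
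In both games $V^*(\rho)=0$.
\end{proof}

The next two proofs use the chain rule for adaptive sampling: the KL divergence between the transcripts of two fixed instances is the sum of the row divergences, each weighted by the expected number of queries to that row in the first instance. We pass to mixtures by joint convexity. We also use that a uniform sign $\zeta$ satisfies $\E|\E[\zeta\mid\cT]|=\mathrm{TV}(\PP_+,\PP_-)$, where $\PP_\pm$ is the law of $\cT$ given $\zeta=\pm1$.

\begin{proof}[Proof of Lemma \ref{l6}]
We may assume $N,\beta>0$. The KL divergence of an unbiased exit from a biased one is $\frac1{2H}\log\frac1{1-\beta^2}\le\kappa:=\beta^2/H$.

Fix $i$ and $t>0$. Let $\PP_\pm$ refer to $x_i=\pm1$, and let $\PP_0$ be the law with the $i$th bias removed. Let $N_i$ count the queries to exits of $(i,+1)$ and $(i,-1)$. Truncate the algorithm just before $N_i$ would exceed $t$. Under $\PP_0$, a uniformly chosen exit of $(i,b)$ is then queried at most $t/D$ times in expectation. So the truncated transcripts satisfy $\mathrm{KL}(\PP_0\|\PP_\pm)\le\kappa t/D$. By Pinsker's inequality and the triangle inequality, their laws under $\PP_+$ and $\PP_-$ are within total variation $2\sqrt{\kappa t/D}$.

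Truncation has no effect on the event $\{N_i\le t\}$. For the original algorithm we therefore get
\[
\E|\bar x_i|\le2\sqrt{\kappa t/D}+\PP_+(N_i>t)\le2\sqrt{\kappa t/D}+2\,\E N_i/t.
\]
Summing over $i$ gives $\E\|\bar x\|_1\le2m\sqrt{\kappa t/D}+2N/t$. Take $t=(N/m)\big(\kappa N/(mD)\big)^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l7}]
The prior is a product over the signs $z^j_i$ and the pairs formed by $x_i$ and the position of its mark. The probability of each observed answer depends on at most one of these variables. Hence the posterior is also a product.

Let $N_j$ count the queries to lottery $j$, and choose $j$ with $\E N_j\le N/(mA)$. Flipping $z^j_i$ changes only this row, with KL divergence $\frac\alpha m\log\frac{1+\alpha}{1-\alpha}\le3\alpha^2/m$. Also $\E[N_j\mid z^j_i=1]\le2\E N_j$. The chain rule and Pinsker's inequality give $\E|\bar z^j_i|\le\sqrt{3\alpha^2\E N_j/m}$. Now sum over $i$.
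\end{proof}

\begin{proof}[Proof of Lemma \ref{l8}]
Assume $X\ne\emptyset$ and let $h=\dist(\cdot,X)$, which is $1$-Lipschitz. For independent coordinates, the bounded differences inequality \citep{mcdiarmid1989} bounds the probability of each of the events $h\ge\E h+t$ and $h\le\E h-t$ by $e^{-2t^2/m}$. Coupling $x$ and $z$ optimally in each coordinate gives
\[
\E h(z)\le\E h(x)+\tfrac12\|\E x-\E z\|_1\le\E h(x)+m/8.
\]
If $\E h(x)\ge m/16$, then $\PP(h(x)=0)\le e^{-m/128}$. Otherwise $\E h(z)<3m/16$, and $\PP(h(z)>m/4)\le e^{-m/128}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Take an algorithm with $N$ queries and success probability at least $3/4$, and run it on a random replay TBSG. Let $X$ be the set of patterns that occur in its output. This set is a function of $\cT$. By Hoeffding's inequality, the instance is atypical with probability at most $mAe^{-m/32}$. By \eqref{eq:range}, we have $mAe^{-m/32}+e^{-m/128}\le1/16$. In the marked game, Lemma \ref{l6} with $D=A-1$ gives
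\begin{equation}\label{eq:xinfo}
\E\|\bar x\|_1\lesssim m\Big(\frac{\Delta^2N}{SAH^3}\Big)^{1/3}.
\end{equation}

\emph{Step 1: the first term.} Use the marked game with $\Delta=4\epsilon/3$ and $\alpha=1/2$. By Lemma \ref{l5}(a), success on a typical instance implies $X=\{x\}$. So each $x_i$ can be guessed from $\cT$ with probability at least $11/16$. The best guess succeeds with probability $(1+\E|\bar x_i|)/2$, so $\E\|\bar x\|_1\ge3m/8$. By \eqref{eq:xinfo}, $N\gtrsim SAH^3/\epsilon^2$.

\emph{Step 2: learning $x$ or learning $z^j$.} Put $\tau=9\ell\epsilon/H$ and suppose $\Delta\alpha=\tau$. Use either the marked game, or the unmarked game with $2\Delta\le\eta$. Let $j$ be the index from Lemma \ref{l7}. By Lemma \ref{l5}, success on a typical instance implies
\[
x\in X\quad\text{and}\quad\dist(z^j,X)>m/4.
\]
Condition on $\cT$. If $\|\bar x\|_1+\|\bar z^j\|_1\le m/4$, then Lemmas \ref{l7} and \ref{l8} bound the conditional probability of this event by $e^{-m/128}$. Hence $\|\bar x\|_1+\|\bar z^j\|_1>m/4$ with probability at least $11/16$, and so
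\begin{equation}\label{eq:either}
\E\|\bar x\|_1+\E\|\bar z^j\|_1\ge m/8.
\end{equation}

\emph{Step 3: the second term.} In the marked game, \eqref{eq:either}, \eqref{eq:xinfo} and Lemma \ref{l7} give
\[
N\gtrsim SA\min\{H^3/\Delta^2,\ m/\alpha^2\}.
\]
Choose $\Delta=\max\{2\tau,(\tau^2H^3/m)^{1/4}\}$ and $\alpha=\tau/\Delta$. Then $\alpha\le1/2$ and $m/\alpha^2\ge H^3/\Delta^2$. If $\Delta\le1/3$, this choice is allowed, and
\[
N\gtrsim\frac{SAH^3}{\Delta^2}=SA\min\Big\{\frac{H^3}{4\tau^2},\frac{\sqrt{mH^3}}{\tau}\Big\}.
\]
If $\Delta>1/3$, the same bound follows from Step 1. Substituting $\tau$ and $m$ proves the first claim. For the marked game we used only that the output lies in $\cE_\epsilon(P)$ and contains one equilibrium.

\emph{Step 4: positive $\eta$.} Let $\eta\ge36\ell\epsilon/H$. Use the unmarked game with $\Delta=\eta/2$ and $\alpha=2\tau/\eta\le1/2$. This game does not depend on $x$, so $\bar x=0$. Then \eqref{eq:either} and Lemma \ref{l7} give $N\gtrsim m^2A/\alpha^2\gtrsim S^2AH^2\eta^2/(\ell\epsilon)^2$.
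\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
We use Theorem \ref{th1} with $\delta=1/4$, and Theorem \ref{th2}. Let $G=\sqrt SH^{5/2}/\epsilon$, which is the geometric mean of $S$ and $H^5/\epsilon^2$.

Suppose $\eta\le c\epsilon/H$. The lower bound is immediate. If $S\le H^5/\epsilon^2$, then $SH^2\eta^2/\epsilon^2\le S\le G$, and Theorem \ref{th1}(i) gives the upper bound. Otherwise Theorem \ref{th1}(ii) gives it.

Suppose $\eta\ge36\ell\epsilon/H$. The upper bound is Theorem \ref{th1}(i). Theorem \ref{th2} supplies the first and third terms of the lower bound, and it supplies $G$ when $S\le H^5/\epsilon^2$. When $S>H^5/\epsilon^2$, we have $G\le S\le SH^2\eta^2/\epsilon^2$, so the third term dominates $G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Set $\Delta=100\epsilon/K$, $k=\lceil72\log K\rceil$ and $m=\lceil K^4H^2\epsilon^{-2}\log(SA)\rceil$. For large $K$ we have $\Delta\le1$ and $k\le K\le m$.

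\emph{Step 1: a sampler.} There is a list $\mathcal I$ of $\lceil100K^2m\rceil$ tuples in $[m]^k$ with the following property. For all $Y\subseteq[m]$ and $t\in[k]$, the fraction of tuples with at least $t$ entries in $Y$ is within $1/(10K)$ of $\PP(\mathrm{Bin}(k,|Y|/m)\ge t)$. Indeed, by Hoeffding's inequality a random list fails with probability at most $2k2^me^{-2m}<1$. Such lists are a form of oblivious sampler \citep{zuckerman1997}.

\emph{Step 2: the MDP.} For each $(i,b)\in[m]\times\{\pm1\}$, build a tree with $\lfloor S/(16m)\rfloor$ bottom states whose actions are all exits. Draw $x$ uniformly. For each $i$, give one uniformly chosen exit of tree $(i,x_i)$ the bias
\[
\beta=2(1-\gamma^2)\Delta/\gamma^{d+2}\in[2\Delta/H,\ 8\Delta/H].
\]
All other exits have bias zero. By \eqref{eq:exit}, moving to the top of tree $(i,b)$ is worth $\Delta$ if $b=x_i$, and zero otherwise.

Build a main tree with top $\rho$ and $\lfloor S/8\rfloor$ bottom states. Their $J=A\lfloor S/8\rfloor$ actions are lotteries. For each $I\in\mathcal I$ and $b\in\{\pm1\}^k$ there is a leaf $(I,b)$ with two kinds of action. \emph{Retry} earns $-\Delta/8$ and leads to $\rho$. \emph{Stop} earns zero and leads to the top of tree $(I_t,b_t)$ for a uniform $t\in[k]$. Let $a_u(I,b)$ be the fraction of $t\in[k]$ with $u_{I_t}=b_t$. Then stopping has optimal $Q$-value $\Delta a_x(I,b)$.

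Draw $z^1,\dots,z^J\in\{\pm1\}^m$ and $j^*\in[J]$ uniformly and independently, and put $\beta_j=\beta\mathbf 1\{j=j^*\}$. With probability $K/H$, lottery $j$ leads to the leaf $(I,(z^j_{I_t})_{t\le k})$ for a uniform $I\in\mathcal I$. It leads to $\top$ and $\bot$ with probabilities $(1\pm\beta_j)/(2H)$, and otherwise it stays in place. Its reward is zero.

There are $2^k|\mathcal I|\lesssim K^{52}m$ leaves and at most $S/2+(2m+1)(d+1)+2$ other states. By the assumption on $S$ the total is at most $S$, and we pad as before.

If the leaves have values $f$, with mean $E_jf$ over the leaf drawn by lottery $j$, then repeating that lottery is worth
\begin{equation}\label{eq:lot}
\varphi\Big(E_jf+\frac{H\beta_j}{2K}\Big),\qquad \varphi=\frac{\gamma K/H}{1-\gamma^2+\gamma K/H}.
\end{equation}
The bonus $H\beta/(2K)$ lies in $[\Delta/K,4\Delta/K]$. We have $\varphi\ge1-3/K$ and $\gamma^{d+1}\ge1-1/K$, so $\psi:=\gamma^{d+1}\varphi\ge1-4/K$.

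\emph{Step 3: optimal policies.} A policy has \emph{type} $(j,u)$ if it goes from $\rho$ to lottery $j$ and retries at every leaf with $a_u<1/3$. Let $p_j$ be the fraction of coordinates on which $x$ and $z^j$ agree. Call the instance typical if $|p_j-1/2|\le1/(10K)$ for all $j$. This fails with probability at most $2Je^{-m/(50K^2)}\le1/16$.

Consider a typical instance. At the leaves, $V^*=\max\{\Delta a_x,v\}$, where $v=\gamma V^*(\rho)-\Delta/8$. The function $F(t)=\max\{\Delta t/k,v\}$ has increments in $[0,\Delta/k]$. By Step 1, $E_jV^*$ is within $\Delta/(10K)$ of $\E F(\mathrm{Bin}(k,p_j))$. By coupling, this is within $\Delta/(10K)$ of $\E F(\mathrm{Bin}(k,1/2))$, which is at least $\Delta/2$.

Thus the numbers $E_jV^*$ differ by at most $2\Delta/(5K)$, which is less than the bonus. The optimal value of a bottom state is the largest value of \eqref{eq:lot} among its lotteries, with $f=V^*$. So $j^*$ is the unique best lottery, $\gamma V^*(\rho)\ge\psi\Delta/2$, and $v\ge\Delta/3$ for $K\ge48$. Every optimal policy therefore has type $(j^*,x)$.

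\emph{Step 4: bad policies.} Let $\pi$ have type $(j,u)$ with $\dist(u,-z^j)\le m/4$. Then $u$ agrees with $z^j$ on at most $m/4$ coordinates. By Step 1 and Hoeffding's inequality, the probability $q$ that $\pi$ stops at the leaf drawn by lottery $j$ satisfies
\[
q\le e^{-k/72}+1/(10K)\le2/K.
\]
Put $W=\gamma V^\pi(\rho)$. Stopping is worth at most $\Delta$, so \eqref{eq:lot} gives
\[
W\le\psi\big(q\Delta+(1-q)(W-\Delta/8)+4\Delta/K\big).
\]
For large $K$ this implies $(1-\psi(1-q))W\le-\Delta/10$. Since $0<1-\psi(1-q)\le6/K$, we get $W\le-K\Delta/60<-\epsilon$. As $V^*(\rho)\ge0$, the policy $\pi$ has error greater than $\epsilon$.

\emph{Step 5: information.} Let $X_j$ be the set of $u$ such that the output contains a policy of type $(j,u)$. By Steps 3 and 4, success on a typical instance implies the event
\[
\mathcal F=\{x\in X_{j^*},\ \dist(-z^{j^*},X_{j^*})>m/4\}.
\]
So $\PP(\mathcal F)\ge11/16$. Let $\PP_0$ be the joint law of the hidden parameters and $\cT$ when all $\beta_j$ are set to zero. Under $\PP_0$, the index $j^*$ is independent of everything else, so lottery $j^*$ is queried at most $N/J$ times in expectation. The chain rule and Pinsker's inequality give $\PP(\mathcal F)\le\PP_0(\mathcal F)+\sqrt{\beta^2N/(HJ)}$.

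Under $\PP_0$, a query to lottery $j$ reveals at most $k$ coordinates of $z^j$ with probability $K/H$, and reveals nothing otherwise. The posterior is again a product, and $\E_0\|\bar z^{j^*}\|_1\le kKN/(HJ)$. Lemma \ref{l6} applies with $D=A\lfloor S/(16m)\rfloor$. Apply Lemma \ref{l8} to $x$ and $-z^{j^*}$ given $(\cT,j^*)$, and use Markov's inequality for the posterior means. This yields
\[
\frac{11}{16}\le\sqrt{\frac{\beta^2N}{HJ}}+e^{-m/128}+16\Big(\frac{\beta^2N}{HmD}\Big)^{1/3}+\frac{4kKN}{mHJ}.
\]
Here $J\gtrsim SA$, $mD\gtrsim SA$, $\beta^2/H\lesssim\epsilon^2/(K^2H^3)$ and $kK/(mH)\le\epsilon^2/(K^2H^3)$. If $N\le cK^2SAH^3/\epsilon^2$, the right side is less than $1/2$, which is a contradiction.
\end{proof}

\end{document}
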